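# A Cube-Root Law for Black-Box Stabilization

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that must stabilize an unknown linear system along one trajectory can be forced to let the state grow exponentially in the dimension. We determine how much of this growth remains when the system belongs to a known class. For $N$ strongly stabilizable models with $d$ states and $m$ inputs, the logarithm of the minimax peak is of order $\min\{m,(\log N)^{1/2}\}+\log\min\{m,N\}$ for deterministic controllers. For randomized controllers it is of order $\min\{d,m,(\log N)^{1/3}\}+\log\min\{m,N\}$. Both statements hold for all $d$, $m$ and $N$, under adversarial disturbances and without controllability or separation assumptions. It follows that, up to polynomial factors, classes with $p$ parameters cost $2^{\Theta(p)}$ without randomization and $2^{\Theta(\sqrt p)}$ with it. We also show that when each row of the dynamics has $s$ nonzero entries in unknown positions and $m=d$, the minimax peak is $2^{\Theta(s)}d^{\Theta(1)}$.

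## 1 Introduction

Most regret bounds for online linear control assume that the learner is handed a stabilizing controller. Without one, data must be collected while the state is growing. Chen and Hazan (2021) proved that the resulting start-up cost is exponential in the dimension for every algorithm. Their hard instance is a dense random matrix about which nothing is known. In applications one often has a list of candidate models, a parametrization, or a bound on the number of interactions per component. This leads to a basic question:

<p align="center"><i>How does the cost of learning to stabilize depend on the size of the model class?</i></p>

Trying $N$ candidates in turn lets the state grow exponentially in $N$. Statistical experience suggests that $\log N$ observations should suffice, which would give a peak polynomial in $N$. The correct answer is much smaller, unless the number of inputs is itself polynomial in $N$.

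There are two reasons. First, a learner who experiments for $n$ steps must accept a peak of $2^{O(n)}$, so inputs of size $2^n$ cost nothing more. Each step then yields $n$ bits, and about $2^{n^2}$ models can be told apart. Second, a wrong model whose error has rank $n$ is refuted by random inputs $n$ times faster. Among $2^{n^3}$ models, only those with errors of low rank survive. We show that such an error can be repaired through a few random input channels, without identifying the true model. A deterministic controller cannot do this.

**Contribution.** Let $\mathsf V_{\rm det}$ and $\mathsf V_{\rm rand}$ be the minimax peaks of deterministic and randomized controllers, defined in Section 2.

- We prove matching upper and lower bounds (Theorems 1 and 2). For all $d,m\ge1$ and $2\le N\le\infty$,
$$\log \mathsf V_{\rm det}(d,m,N)\asymp \min\{m,(\log N)^{1/2}\}+\log\min\{m,N\},\tag{1}$$
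$$\log \mathsf V_{\rm rand}(d,m,N)\asymp \min\{d,m,(\log N)^{1/3}\}+\log\min\{m,N\}.\tag{2}$$
For example, with $d=m=\lceil\log N\rceil$ the two peaks are $2^{\Theta((\log N)^{1/2})}$ and $2^{\Theta((\log N)^{1/3})}$.
- We obtain tight exponents for parametric classes (Corollary 1) and for sparse systems with unknown support (Theorem 3). In particular, a network with logarithmic in-degree and unknown topology can be stabilized at polynomial cost.

### 1.1 Related work

For strongly controllable systems, Chen and Hazan (2021) obtain a start-up cost of $2^{O(\mathcal L\log\mathcal L)}$, where $\mathcal L\ge d$ measures the size of the system, and a lower bound of $2^{\Omega(d)}$. Chen et al. (2022) obtain an $\ell_2$-gain of $2^{\tilde O(d)}$ for fully actuated systems. Hu et al. (2022) exploit a small number of unstable modes, and Yu et al. (2023) exploit a network whose graph is known. Ibrahimi et al. (2012) allow an unknown sparsity pattern, but assume an initial stabilizing controller.

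Control over a finite list of models is the subject of supervisory control (Morse, 1996) and minimax adaptive control (Rantzer, 2021). Sun and Jadbabaie (2024) identify a stable system among $N$ separated candidates with $O(\log N)$ samples, after spending $\tilde O(N^2d)$ steps to find a stabilizing controller. Sun and Jadbabaie (2026) obtain a transient of $\exp(O(N\log N))$. Li et al. (2023) have a transient exponential in the number of destabilizing candidates. The last three papers switch among supplied controllers, and Li et al. allow nonlinear dynamics, whereas we allow arbitrary inputs to a linear system. We know of no published result with the exponents in (1) or (2).

Several of our tools are established. We use geometrically growing impulses and a rotational invariance argument from Chen and Hazan (2021). Trading measurements for signal strength is familiar in sparse recovery (Price and Woodruff, 2012). We also use coprime factorizations (Vidyasagar, 1985), the description of a plant relative to a nominal loop (Hansen et al., 1989), and Gaussian sketching (Halko et al., 2011).

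## 2 Preliminaries

**Notation.** Logarithms are in base two. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The $q$th largest singular value is $\sigma_q$, which is zero beyond the rank. Vertical stacking is written $[X;Y]$. Constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the stability parameters defined below, never on $d$, $m$ or $N$.

### 2.1 Problem definition

**Dynamics.** A system $\theta=[A,B]$ evolves as
$$x_0=w_0,\qquad x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad \|w_t\|\le1,$$
with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$. The controller chooses $u_t$ after seeing $x_0,\dots,x_t$. An adversary chooses each disturbance knowing the system and the entire past, but not the controller's future random draws. Put $z_t=(x_t,u_t)$. The *peak* is $\sup_{t\ge0}\|z_t\|$.

Fix $\kappa\ge2$. The following is a version of the strong stability condition of Cohen et al. (2018).

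**Definition 1 (Stabilizable system).** A system is *$\kappa$-stabilizable* if $\|A\|,\|B\|\le\kappa$ and some $K$ with $\|K\|\le\kappa$ satisfies $\|(A+BK)^t\|\le\kappa(1-1/\kappa)^t$ for all $t\ge0$.

If such a system is known, its peak can be kept at $O(1)$. Any growth with $d$, $m$ or $N$ is therefore a cost of learning.

**Minimax peak.** For a known class $\mathcal M$, let $\mathsf V_{\rm det}(\mathcal M)$ be the infimum of the levels $L$ such that some deterministic controller has peak at most $L$ for every system in $\mathcal M$ and every adversary. Define $\mathsf V_{\rm rand}(\mathcal M)$ likewise for randomized controllers, which must succeed with probability at least $2/3$ for each system and adversary. Taking suprema over classes of at most $N$ $\kappa$-stabilizable systems gives $\mathsf V_{\rm det}(d,m,N)$ and $\mathsf V_{\rm rand}(d,m,N)$. The value $N=\infty$ allows arbitrary classes.

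### 2.2 Regular plants

Our algorithm creates auxiliary systems with memory, so we need a slightly wider model.

A *filter* is a formal power series $F=\sum_{j\ge0}F_j\lambda^j$ with matrix coefficients. It acts on signals by convolution. The norm $\|F\|_\rho=\sum_j\rho^j\|F_j\|$ is submultiplicative. With $\|z\|_\infty=\sup_t\|z_t\|$, we have $\|Fz\|_\infty\le\|F\|_1\|z\|_\infty$, and the same holds on every initial time window.

Let $\mathcal T_j(F)$ be the block Toeplitz matrix that maps the first $j$ values of $z$ to the first $j$ values of $Fz$. It contains $F_0,\dots,F_{j-1}$ as submatrices, has norm at most $\|F\|_1$, and satisfies $\mathcal T_j(FF')=\mathcal T_j(F)\mathcal T_j(F')$.

**Definition 2 (Regular plant).** A *plant* is a filter $P=[D,-E]$ with $P_0=[I,0]$. Its output $y$ is determined by $Pz=w$, where $z=(y,u)$. For $\Gamma\ge2$ and $1<\rho\le2$, the plant is *$(\Gamma,\rho)$-regular* if $\|P\|_\rho\le\Gamma$ and $PQ=I$ for some filter $Q$ with $\|Q\|_\rho\le\Gamma$.

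A $\kappa$-stabilizable system is a regular plant with $y=x$, $\Gamma=4\kappa^3$ and $\rho=1+1/(2\kappa)$. Indeed, take
$$P=[I-\lambda A,\,-\lambda B],\qquad Q=[I;K]\,(I-\lambda(A+BK))^{-1}.$$

**Open loop.** With $G=D^{-1}E$ we have $y=Gu+D^{-1}w$. Since $\sum_{j\ge1}\|P_j\|\le\Gamma-1$, induction gives
$$\|z_t\|\le\Gamma^t\max_{i\le t}\big(\|u_i\|+\|w_i\|\big).\tag{3}$$
In particular, the $j$th coefficients of $[G;I]$ and $D^{-1}$ have norm at most $\Gamma^j$.

**Restarting.** Suppose $\|z_t\|\le L$ for $t<T$. The shifted signal $z'_t=z_{T+t}$ satisfies $Pz'=w'$, where $w'_t=w_{T+t}-\sum_{j>t}P_jz_{T+t-j}$. We may thus reset the clock at the price of raising the disturbance bound to $1+\Gamma L$.

**Closed loop.** Put $\Pi=I-QP$, so that $P\Pi=0$ and $\|\Pi\|_\rho\le2\Gamma^2$. A superscript $u$ selects the last $m$ rows. From $P\Pi=0$ we get $\Pi=[G;I]\Pi^u$. Hence, for a second regular plant $\hat P$,
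$$\hat P\Pi=\hat D(G-\hat G)\Pi^u.\tag{4}$$
The *residual* $e=\hat Pz$ is available at time $t$ before $u_t$ is chosen, because $\hat P_0=[I,0]$. For any signal $f$ chosen by the controller,
$$u=\hat Q^ue+\hat\Pi^uf\quad\text{implies}\quad z=\hat Qe+\hat\Pi f.\tag{5}$$
To see this, note that $z-\hat Qe-\hat\Pi f$ has zero input part and is annihilated by $\hat P$, and that $\hat D$ is invertible. We call the case $f=0$ the *nominal feedback* of $\hat P$.

## 3 Hardness of black-box stabilization

We begin with the lower bounds.

**Theorem 1 (Minimax lower bounds).** There is a universal $c>0$ such that, for all $d,m\ge1$ and $2\le N\le\infty$,
$$\log \mathsf V_{\rm det}(d,m,N)\ge c\big(\min\{m,(\log N)^{1/2}\}+\log\min\{m,N\}\big),$$
$$\log \mathsf V_{\rm rand}(d,m,N)\ge c\big(\min\{d,m,(\log N)^{1/3}\}+\log\min\{m,N\}\big).$$
The second bound holds even with a fixed initial state and i.i.d. disturbances.

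*Proof.* We build three classes. Each system has $\|A\|=2$ and $\|B\|=1$, and admits $K$ with $\|K\|=2$ and $A+BK=0$. Unused states and inputs are padded with zeros. The initial state is the first basis vector.

**Step 1: An unknown input direction.** Let $n\le m$. Consider the scalar systems
$$x_{t+1}=2x_t+\langle b,u_t\rangle+w_{t+1},$$
where $b$ ranges over a $2^{-n}$-net of the unit sphere of $\mathbb R^n\subseteq\mathbb R^m$. By Lemma 5 we need at most $2^{3n^2}$ of them.

Feed a deterministic controller the states $x_t=2^t$ and record its inputs $u_0,\dots,u_{n-2}$. Some unit vector of $\mathbb R^n$ is orthogonal to all of these. Let $b$ be its nearest net point, so that $|\langle b,u_t\rangle|\le2^{-n}\|u_t\|$. The disturbances $w_{t+1}=-\langle b,u_t\rangle$ reproduce the states $2^t$, and they are admissible until an input exceeds $2^n$ in norm. Either that happens or $x_{n-1}=2^{n-1}$. So this class has $\mathsf V_{\rm det}\ge2^{n-1}$.

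**Step 2: Comparing two systems.** From now on, if $n_x$ states are in use, let $w_1,w_2,\dots$ be independent and uniform on $[-n_x^{-1/2},n_x^{-1/2}]^{n_x}$. Fix a randomized controller and a level $L$, and let $\tau$ be the first time that $\|z_t\|>L$. The next claim is proved in Appendix B.1.

**Claim 1.** For any systems $\theta,\theta'$ and any $T$,
$$\mathbb P_\theta(\tau>T)\le\mathbb P_{\theta'}(\tau>T)+\frac{n_x}2\,\mathbb E_{\theta'}\sum_{t<\tau\wedge T}\|(\theta-\theta')z_t\|.$$

**Step 3: One working actuator.** Let $2\le n\le m$ and consider the $n$ systems $x_{t+1}=2x_t+u_{t,i}+w_{t+1}$, for $i\le n$. We compare them, up to the stopping time, with the system $\theta'$ in which no actuator works. Hao et al. (2021) use a comparison of this kind for a hidden action in sparse MDPs.

Under $\theta'$, the state $x_T$ is $2^{T-1}w_1$ plus an independent term, so $\mathbb P_{\theta'}(\tau>T)\le2^{1-T}L$. For $t<\tau$ we have $\frac1n\sum_{i\le n}|u_{t,i}|\le L/\sqrt n$. If the controller attains level $L$ on the class, averaging Claim 1 over $i$ gives
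$$\frac23\le2^{1-T}L+\frac{TL}{2\sqrt n}.$$
Taking $T=\lceil\log n\rceil$ shows that this class has $\mathsf V_{\rm rand}\ge\sqrt n/(4\lceil\log n\rceil)$.

**Step 4: An unknown rotation.** Let $8\le n\le\min\{d,m\}$ and $T=\lfloor n/8\rfloor$. The following claim is proved in Appendix B.2.

**Claim 2.** If $O$ is a Haar-distributed $n\times n$ orthogonal matrix and $\theta'=[2O,I]$, then $\mathbb E_O\,\mathbb P_{\theta'}(\tau>T)\le2^{-T}L^2$.

Our class consists of the systems $[2\bar O,I]$, with $\bar O$ in a $2^{-n}$-net of the orthogonal group in operator norm. By Lemma 5 it has at most $2^{3n^3}$ members. Apply Claim 1 with $\bar O$ the net point nearest to $O$, and average over $O$. A controller that attains level $L$ must satisfy
$$\frac23\le2^{-T}L^2+nT2^{-n}L.$$
One of the two terms is at least $1/3$. In either case $L\ge2^{n/16}/3$.

**Step 5: Combining the bounds.** Consider the single system $x_{t+1}=2x_t+u_{t,1}+w_{t+1}$. If $|u_{0,1}|\ge1/2$, then $\|z_0\|>1.1$. Otherwise $x_1\ge3/2$ with probability at least $1/2$. Thus $\mathsf V_{\rm det}\ge\mathsf V_{\rm rand}\ge1.1$ for all $d,m,N$.

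In each of Steps 1, 3 and 4, take the largest $n$ allowed by $d$, $m$ and $N$. This gives each term in the theorem up to a constant factor and an additive constant. The bound $\log\mathsf V_{\rm rand}\ge\log1.1$ absorbs the additive constants and covers the cases in which no admissible $n$ exists. ∎

## 4 Probe, sketch and commit

The algorithm uses two subroutines, whose proofs are in Appendices B.3 and B.4. The first says that it is enough to know a constant number of coefficients of $G$ to constant accuracy.

**Lemma 1 (Nominal feedback).** There are an integer $r\ge1$ and $\varepsilon\in(0,1)$, depending only on $(\Gamma,\rho)$, with the following property. If $P$ and $\hat P$ are regular and $\|G_j-\hat G_j\|\le\varepsilon$ for all $j<r$, then the nominal feedback of $\hat P$, applied to $P$, gives $\|z\|_\infty\le2\Gamma^3\|w\|_\infty$.

**Lemma 2 (Few inputs).** There is a deterministic controller with peak at most $2^{Ck}$ on every $(\Gamma,\rho)$-regular plant with $k$ inputs, whenever $\|w\|_\infty\le1$.

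After $T$ steps, call a model $\hat P$ *consistent* if $\|y_t-(\hat Gu)_t\|\le\Gamma^T$ for all $t<T$. By (3), the true plant is always consistent. The algorithm has three phases.

- **Probing phase.** Play large Gaussian inputs for $n$ steps and choose a consistent model $\hat P$. This model may be wrong, and its nominal feedback may be destabilizing.
- **Sketching phase.** Close the nominal loop of $\hat P$ and attach $k=O(n)$ fresh random input channels to it.
- **Commitment phase.** Regard the map from these channels to the residual as a new unknown plant, and control it by Lemma 2.

> **Algorithm 1: Probe, sketch and commit**
>
> **Input:** a finite class $\mathcal M$ of regular plants and an integer $n$.
>
> 1. For $t<n$, play independent inputs $u_t\sim\mathcal N(0,M^2I)$, where $M=2^{n+1}m\sqrt n\,\Gamma^n$.
> 2. Let $\hat P$ be the first consistent model. Set $W=1+\Gamma\max_{t<n}\|z_t\|$ and reset the clock.
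> 3. Draw $J\in\mathbb R^{(d+m)\times k}$ with independent $\mathcal N(0,1/k)$ entries, where $k=\lceil C_*n\rceil$.
> 4. At each later time, compute $e_t=(\hat Pz)_t$. Give $e_t/W$ to the controller of Lemma 2 with parameters $(\Gamma',\beta)$, and call its reply $v_t/W$. Play $u_t=(\hat Q^ue+\hat\Pi^uJv)_t$.

The constants $C_*$, $\Gamma'$ and $\beta$ depend only on $(\Gamma,\rho)$ and are given by Lemma 4. The following theorem is proved in Appendix A.

**Theorem 2 (Upper bounds).** Let $\mathcal M$ be a class of at most $N$ $(\Gamma,\rho)$-regular plants with $d$ outputs and $m$ inputs, where $2\le N\le\infty$.

1. Some deterministic controller has peak at most
$$\min\Big\{2^{Cm},\ \min\{\sqrt m,N\}\,2^{C(\log N)^{1/2}}\Big\}.$$
2. For every $\delta\in(0,1/2]$, some randomized controller has, with probability at least $1-\delta$, peak at most
$$(m/\delta)^C\,2^{C\min\{d,(\log N)^{1/3}\}}.$$

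Part 1 gives the upper bound in (1). It also gives the upper bound in (2) when $N\le m$. When $N>m$, take the better of part 2 and the bound $2^{Cm}$. Together with Theorem 1, this proves (1) and (2).

**Remark 1.** Theorem 2 also covers partial observation. Let $y_t=C_{\rm o}x_t+\nu_t$, with $\|C_{\rm o}\|\le\kappa$ and $\|\nu_t\|\le1$. Suppose that an observer gain $L_{\rm o}$ and the matrix $A+L_{\rm o}C_{\rm o}$ obey the bounds that Definition 1 imposes on $K$ and $A+BK$. Put $\Phi=(I-\lambda(A+BK))^{-1}$ and $\Psi=(I-\lambda(A+L_{\rm o}C_{\rm o}))^{-1}$, and take
$$P=[I+\lambda C_{\rm o}\Psi L_{\rm o},\ -\lambda C_{\rm o}\Psi B],\qquad Q=[I-\lambda C_{\rm o}\Phi L_{\rm o};\ -\lambda K\Phi L_{\rm o}].$$
Direct multiplication gives $PQ=I$ and $P(y,u)=C_{\rm o}\Psi w+D\nu$, which is a disturbance of size $O(1)$.

## 5 Comparison with parametric and sparse classes

A small model error can be treated as a disturbance. This extends the bounds from finite classes to classes with small covers. The proof is in Appendix B.6.

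**Corollary 1 (Parametric classes).** Let $p\ge1$ and $\Lambda\ge2$. Suppose that a class $\mathcal M$ of $\kappa$-stabilizable systems contains, for every $\alpha\in(0,1)$, an $\alpha$-net in operator norm of size at most $(\Lambda/\alpha)^p$. Then
$$\log\mathsf V_{\rm det}(\mathcal M)\lesssim p+\log(\Lambda m),\qquad \log\mathsf V_{\rm rand}(\mathcal M)\lesssim\sqrt p+\log(\Lambda m).$$
Neither dependence on $p$ can be improved.

Now let $\mathcal S_s$ be the class of $\kappa$-stabilizable systems in which every row of $[A,B]$ has at most $s$ nonzero entries. It has $sd$ parameters, so Corollary 1 gives an exponent of order $\sqrt{sd}$. All rows can be learned from the same inputs, however, and this removes the polynomial dependence of the exponent on $d$. The proof is in Appendix B.7.

**Theorem 3 (Sparse systems).** For every $\delta\in(0,1/2]$, some randomized controller has peak at most $2^{Cs}((d+m)/\delta)^C$ on $\mathcal S_s$, with probability at least $1-\delta$. If $2\le s\le d=m$, then
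$$\log\mathsf V_{\rm rand}(\mathcal S_s)\asymp s+\log d.$$

**Remark 2.** The controller experiments for only $O(s)$ steps. Collecting the usual $s\log d$ measurements of compressed sensing in open loop would let the state reach $d^{\Omega(s)}$.

## 6 Discussion

Up to polynomial factors in the number of inputs, the cost of stabilizing over a model class is exponential in the cube root of its entropy, or in the square root if the controller is deterministic. Three limitations remain. The bounds are tight only up to constants in the exponent, and we have not optimized how these depend on $\kappa$. The results are information-theoretic, and we make no claim about running time. Finally, the controllers rely on exact linearity at large amplitudes, so bounded actuators or unmodelled dynamics may lead to different rates.

## Appendix A. Proof of Theorem 2

Let $P$ be the true plant. Any model that is consistent after $T$ steps satisfies
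$$\|\mathcal T_T(G-\hat G)u\|\le\zeta:=2\sqrt T\,\Gamma^T,\tag{6}$$
where $u$ stacks the first $T$ inputs. This condition does not involve the disturbances.

**Lemma 3 (Small-ball bound).** Let $u\sim\mathcal N(0,M^2I)$ and $1\le j\le T$. If a fixed filter $F$ has $\sigma_q(\mathcal T_j(F))\ge\eta>0$, then for every $\zeta>0$,
$$\mathbb P\big(\|\mathcal T_T(F)u\|\le\zeta\big)\le\Big(\frac{\zeta}{M\eta}\Big)^{q\lfloor T/j\rfloor}.$$

*Proof.* Take $\lfloor T/j\rfloor$ consecutive time blocks of length $j$. Given the earlier inputs, the output in a block is a constant plus $\mathcal T_j(F)$ times the input in that block. Its coordinates along the top $q$ left singular vectors are independent Gaussians with standard deviation at least $M\eta$. Whatever its mean, each lies in $[-\zeta,\zeta]$ with probability at most $\zeta/(M\eta)$. Multiply over coordinates and blocks. ∎

**Step 1: Deterministic controllers.** The bound $2^{Cm}$ is Lemma 2. For the other bound, let $N$ be finite. Call two models *far* if $\|G_j-\hat G_j\|>\varepsilon$ for some $j<r$. For each far pair choose a unit input vector that witnesses this, as with the critical directions of Sun and Jadbabaie (2024). These vectors span a space of dimension $m'\le\min\{m,N^2\}$.

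Set $n=\lceil\sqrt{2\log N+2}\,\rceil$, $T=rn$ and $M=2^n\zeta/\varepsilon$. Draw $T$ isotropic Gaussian inputs of scale $M$ in that space. By Lemma 3 with $j=r$ and $q=1$, some far pair satisfies (6) with probability at most $N^22^{-n^2}\le1/4$. By Markov's inequality, $\|u\|>2M\sqrt{m'T}$ with probability at most $1/4$.

Fix an input sequence for which neither event occurs, and play it. No consistent model is then far from $P$. Restart with the nominal feedback of a consistent model. By (3) and Lemma 1, the peak is at most $\min\{\sqrt m,N\}\,2^{O(n)}$. This proves part 1.

**Step 2: Surviving models have errors of low rank.** For finite $N$, run Algorithm 1 with
$$n=\Big\lceil(4\log N)^{1/3}+\frac{\log m}{\log\rho}+\log\frac8\delta\Big\rceil.$$
Then $N\le2^{n^3/4}$, $m\le\rho^n$ and $n\ge4$. Here $T=n$ and $M=2^nm\zeta$.

Apply Lemma 3 to every model and every $j\le n$, with $q=nj$ and $\eta=1/m$. Since $j\lfloor n/j\rfloor\ge n/2$, each bound is at most $2^{-n^3/2}$. Outside an event of probability at most $Nn2^{-n^3/2}\le2^{-n}$, the selected model therefore satisfies
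$$\sigma_{nj}\big(\mathcal T_j(G-\hat G)\big)\le1/m\qquad(1\le j\le n).\tag{7}$$
Outside another event of probability at most $2^{-n}$, we have $\|u\|^2\le2^nM^2mn$. Then (3) gives $W\le2^{O(n)}$.

**Step 3: From rank to Frobenius norm.** Let $H=P\hat\Pi$. Then $\|H_j\|\le2\Gamma^3\rho^{-j}$. By (4) with the roles exchanged, $H=D(\hat G-G)\hat\Pi^u$. So $H_j$ is a submatrix of
$$\mathcal T_{j+1}(D)\,\mathcal T_{j+1}(\hat G-G)\,\mathcal T_{j+1}(\hat\Pi^u),$$
and its rank is at most $m(j+1)$.

For $j<n$, (7) shows that all but $n(j+1)$ of its singular values are at most $2\Gamma^3/m$. They are also at most $2\Gamma^3\rho^{-j}$. Hence
$$\|H_j\|_F^2\le4\Gamma^6(j+1)\big(n\rho^{-2j}+\rho^{-j}\big).$$
For $j\ge n$, we have $\|H_j\|_F^2\le4\Gamma^6(j+1)m\rho^{-2j}$ and $m\le\rho^j$. Thus
$$\|H_j\|_F^2\le8\Gamma^6\,n\,(j+1)\rho^{-j}\qquad\text{for all }j\ge0.\tag{8}$$

**Step 4: The sketched plant is regular.** The next lemma is proved in Appendix B.5.

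**Lemma 4 (Sketching).** There are $C_*$, $\Gamma'$ and $\beta$, depending only on $(\Gamma,\rho)$, with the following property. Let $P$ and $\hat P$ be fixed regular plants such that $H=P\hat\Pi$ satisfies (8), and draw $J$ as in Algorithm 1. With probability at least $1-3\cdot2^{-n}$, the filter $P'=[P\hat Q,\,HJ]$ is a $(\Gamma',\beta)$-regular plant.

The lemma applies conditionally on the probing phase, because $J$ is drawn after $\hat P$ is selected. After the restart, (5) gives $z=\hat Qe+\hat\Pi Jv$. Multiplying by $P$ gives $P'(e,v)=w'$, where $\|w'\|_\infty\le W$. So $e$ is the output of the plant $P'$, whose input $v$ has dimension $k$. Lemma 2 holds for every disturbance sequence, and therefore
$$\|z\|_\infty\le\big(\Gamma+\|\hat\Pi J\|_1\big)\,W\,2^{Ck}.$$

Since $\hat\Pi=[\hat G;I]\hat\Pi^u$, the coefficient $\hat\Pi_j$ has rank at most $m(j+1)$. It follows that
$$\mathbb E\|\hat\Pi J\|_1\le\sum_j\|\hat\Pi_j\|_F\le2\Gamma^2\sum_j\sqrt{m(j+1)}\,\rho^{-j}\le C\sqrt m.$$
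Thus $\|\hat\Pi J\|_1\le C2^n\sqrt m$, except with probability $2^{-n}$. Altogether the peak is $2^{O(n)}$ with probability at least $1-6\cdot2^{-n}\ge1-\delta$. This is the bound in terms of $(\log N)^{1/3}$.

**Step 5: Few outputs.** For arbitrary $N$, take $n=\lceil d+\log(8m/\delta)\rceil$. Skip the probing phase, let $\hat P$ be any model, and set $W=1$. Each $H_j$ has rank at most $d\le n$, so (8) holds automatically. Step 4 again gives a peak of $2^{O(n)}$. Using the better of the two variants proves part 2. ∎

## Appendix B. Additional proofs

### B.1 Proof of Claim 1

Shifting the uniform law on the cube by a vector $a$ changes it by at most $\sqrt{n_x}\sum_i|a_i|/2\le n_x\|a\|/2$ in total variation. Run both systems with the same random seed for the controller. While the two histories agree, couple the next states maximally.

Suppose $\tau>T$ under $\theta$ but not under $\theta'$. Then the runs first differ at a state $x_{t+1}$ with $t<\tau\wedge T$, where $\tau$ refers to the run under $\theta'$. Summing the probabilities of a first difference at these times proves the claim. ∎

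### B.2 Proof of Claim 2

Condition on the controller's seed and on all disturbances. Let $X_t=\operatorname{span}(x_0,\dots,x_t)$, with $X_{-1}=\{0\}$. Let $h_t$ be the distance from $x_t$ to $X_{t-1}$, so that $h_0=1$. The vectors $Ox_0,\dots,Ox_{t-1}$ generate a $\sigma$-field $\mathcal F_t$ that determines $z_0,\dots,z_t$.

Let $t<T$, and suppose inductively that $h_0,\dots,h_t>0$. Write $x_t=x'+h_tq$, with $x'\in X_{t-1}$ and $q$ a unit vector orthogonal to $X_{t-1}$. By invariance of Haar measure, given $\mathcal F_t$ the vector $g=Oq$ is uniform on the unit sphere of $(OX_{t-1})^\perp$, a space of dimension $n-t$. Moreover,
$$x_{t+1}=2h_tg+a,\qquad a=2Ox'+u_t+w_{t+1},$$
and $a$ is $\mathcal F_t$-measurable.

Let $\mathcal W=(OX_{t-1}+X_t+\mathbb Ra)^\perp$. Its dimension $\ell$ is at least $n-2t-2$, so $\ell-2\ge n/2$. Projecting onto $\mathcal W$ gives $h_{t+1}\ge2h_t\|\operatorname{proj}_{\mathcal W}g\|$. The squared length of this projection has the $\mathrm{Beta}(\ell/2,(n-t-\ell)/2)$ law, or equals one if $\ell=n-t$. Its inverse has mean $(n-t-2)/(\ell-2)\le2$.

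Thus $h_{t+1}>0$ almost surely and $\mathbb E[h_{t+1}^{-2}\mid\mathcal F_t]\le h_t^{-2}/2$. It follows that $\mathbb E\,h_T^{-2}\le2^{-T}$. Since $\tau>T$ implies $h_T\le L$, Markov's inequality gives the claim. ∎

### B.3 Proof of Lemma 1

Choose $r$ with $\rho^{-r}\le1/(8\Gamma^4)$, and put $\varepsilon=1/(8r\Gamma^4)$. Bound the first $r$ coefficients of $\hat P\Pi$ using (4), and the rest using $\|\hat P\Pi\|_\rho\le2\Gamma^3$. This gives
$$\|\hat P\Pi\|_1\le2\Gamma^3(r\varepsilon+\rho^{-r})\le\frac1{2\Gamma}.$$
We always have $z=Qw+\Pi z$. By (5), the nominal feedback gives
$$z=\hat Q\hat Pz=\hat Q\hat PQw+\hat Q\hat P\Pi z.$$
On every finite initial window, therefore, $\|z\|_\infty\le\Gamma^3\|w\|_\infty+\frac12\|z\|_\infty$. Rearranging proves the lemma. ∎

### B.4 Proof of Lemma 2

Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis and put $a=16\Gamma^{2r}/\varepsilon$. During the first $kr$ steps, play $a^i\mathbf e_i$ at time $(i-1)r$ and zero at all other times. For $j<r$, let $\tilde G_j$ be the matrix whose $i$th column is $a^{-i}y_{(i-1)r+j}$.

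Let $\Sigma$ be the shift matrix, with $\Sigma\mathbf e_i=\mathbf e_{i-1}$ and $\Sigma\mathbf e_1=0$. From $y=Gu+D^{-1}w$ we obtain
$$\tilde G_j=G_j+\sum_{h\ge1}a^{-h}G_{hr+j}\Sigma^h+R_j.$$
By (3), the $i$th column of $R_j$ has norm at most $(\Gamma^r/a)^i$. Summing the two geometric series gives $\|\tilde G_j-G_j\|\le4\Gamma^{2r}/a=\varepsilon/4$.

Fix in advance a countable list of regular plants whose tuples $(\hat G_j)_{j<r}$ are dense among those of all regular plants. Select the first one with $\|\hat G_j-\tilde G_j\|\le\varepsilon/2$ for all $j<r$, and restart with its nominal feedback. The peak before the restart is at most $\Gamma^{kr}(a^k+1)$. By Lemma 1, the peak afterwards is at most a constant times this bound. ∎

### B.5 Proof of Lemma 4

Let $\beta=\rho^{1/8}$ and $S=\big(\sum_j\beta^{4j}H_j^\top H_j\big)^{1/2}$. By (8) and the bound $\|H_j\|\le2\Gamma^3\rho^{-j}$, there is a constant $C_0\ge1$ with
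$$\|S\|\le C_0,\qquad\|S\|_F^2\le C_0^2n.$$
Every constant matrix $X$ satisfies $\|H_jX\|\le\beta^{-2j}\|SX\|$. Hence
$$\|HX\|_\beta\le C_1\|SX\|,\qquad C_1=\beta/(\beta-1).\tag{9}$$

Put $\eta=1/(16C_1\Gamma)$ and $C_*=32C_0^2/\eta^2$. Let the columns of $U$ be orthonormal eigenvectors of $S$ for its eigenvalues above $\eta$. Their number $\ell$ is at most $C_0^2n/\eta^2\le k/32$. The remainder $S_\perp=S(I-UU^\top)$ has norm at most $\eta$. Also $\|S\|_F\le\eta\sqrt k$.

Apply Lemma 6 three times with $t=\sqrt k/4$. With probability at least $1-3e^{-k/32}\ge1-3\cdot2^{-n}$,
$$\|SJ\|\le3C_0,\qquad\|S_\perp J\|\le3\eta,\qquad\sigma_\ell(U^\top J)\ge1/2.$$
Define $Y=(U^\top J)^{+}U^\top$. If $\ell=0$, omit the third condition and set $Y=0$. Then $\|Y\|\le2$ and $U^\top(JY-I)=0$, so
$$\|S(JY-I)\|=\|S_\perp(JY-I)\|\le7\eta.$$
By (9), the filter $\Delta=H(JY-I)Q$ has $\|\Delta\|_\beta\le7C_1\Gamma\eta\le1/2$.

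Since $\hat Q\hat P+\hat\Pi=I$ and $PQ=I$,
$$P'\,[\hat PQ;\,YQ]=P\hat Q\hat PQ+P\hat\Pi Q+\Delta=I+\Delta.$$
Thus $[\hat PQ;\,YQ](I+\Delta)^{-1}$ is a right inverse of $P'$, with $\beta$-norm at most $2(\Gamma^2+2\Gamma)$. By (9), $\|P'\|_\beta\le\Gamma^2+3C_0C_1$. Take $\Gamma'$ to be the larger of these two bounds. Finally, $P_0=\hat P_0$ gives $(P\hat Q)_0=I$ and $H_0=0$, so $P'_0=[I,0]$. ∎

### B.6 Proof of Corollary 1

For $b\ge\log\Lambda$, take a $2^{-b}$-net with at most $2^{2pb}$ members. Theorem 2 gives a randomized controller for the net that attains a level $L$ with $\log L\le C((pb)^{1/3}+\log2m)$. If $b=C'(\sqrt p+\log(\Lambda m))$ and $C'$ is large enough, then $2L\le2^b$. Rescale the controller so that it attains level $2L$ against disturbances of norm at most two.

The true system $\theta$ evolves as its nearest net point $\bar\theta$ with disturbance $w_{t+1}+(\theta-\bar\theta)z_t$. This has norm at most two while $\|z_t\|\le2L$. An adversary for $\bar\theta$ may use it until the level $2L$ is first exceeded, and use zero afterwards. With probability at least $2/3$, that time never comes. The deterministic case is the same, with $(pb)^{1/2}$ and $b=C'(p+\log(\Lambda m))$.

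The classes in Steps 1 and 4 of Theorem 1 satisfy the hypothesis with $\Lambda=6$, and with $p=n$ and $p=n^2$ respectively. This proves optimality. ∎

### B.7 Proof of Theorem 3

For the lower bound, $\mathcal S_s$ contains the class of Step 3 of Theorem 1 with $n=m$. When $s\ge9$, it also contains the class of Step 4 with $n=s-1$. Combine these as in Step 5.

For the upper bound, set
$$T=9sr,\qquad\eta=\frac{\varepsilon}{2r\Gamma^r\sqrt d},\qquad\zeta=\sqrt T\,(4+3\kappa\Gamma^T).$$
Let $b$ be the least integer with
$$2^b\ge\max\big\{9\kappa(d+m),\ 2/\delta,\ \Gamma^T\sqrt{mT}\,\zeta/\eta\big\}.$$
Then $b=O(s+\log((d+m)/\delta))$. Play Gaussian inputs of scale $M=2^b\zeta/\eta$ for $T$ steps. From a fixed countable dense subset of $\mathcal S_s$, select the first $\hat\theta$ with $\|x_{t+1}-\hat\theta z_t\|\le2$ for all $t<T$. One exists because the true system has residuals at most one. Restart with its nominal feedback.

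**Step 1: A good event.** Let $z^\circ=[G;I]u$ be the trajectory without disturbances. Consider the row vectors with at most $2s$ nonzero entries and norm at most $3\kappa$. By Lemma 5 they have a $2^{-3b}$-net of size at most
$$\big(9\kappa(d+m)2^{3b}\big)^{2s}\le2^{8sb}.$$
Apply Lemma 3 with $j=r$ and $q=1$ to $\xi'[G;I]$, for each net point $\xi'$. Each bound is $2^{-9sb}$. With probability at least $1-2^{-b}$, every net point therefore satisfies
$$\sum_{t<T}|\xi'z_t^\circ|^2\le\zeta^2\quad\Longrightarrow\quad\|\mathcal T_r(\xi'[G;I])\|<\eta.\tag{10}$$
With probability at least $1-2^{-b}$, we also have $\|u\|\le2^{b/2}M\sqrt{mT}$. By (3), this gives $\|z_t^\circ\|\le2^{3b}$ for $t<T$. Assume both events, which hold together with probability at least $1-\delta$.

**Step 2: Each row is accurate.** Let $\xi$ be a row of $\theta-\hat\theta$. It has at most $2s$ nonzero entries and norm at most $3\kappa$. The selection rule gives $|\xi z_t|\le3$ for $t<T$, and (3) gives $\|z_t-z_t^\circ\|\le\Gamma^T$. Hence the nearest net point $\xi'$ satisfies $|\xi'z_t^\circ|\le4+3\kappa\Gamma^T$. By (10) and the choice of $b$,
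$$\|\mathcal T_r(\xi[G;I])\|\le\eta+2^{-3b}r\Gamma^r\le2\eta.$$

**Step 3: The selected model stabilizes.** By Step 2, the first $r$ coefficients of $(\theta-\hat\theta)[G;I]$ have norm at most $2\eta\sqrt d$. Since $\hat P-P=\lambda(\theta-\hat\theta)$ and $P[G;I]=0$,
$$G-\hat G=\hat D^{-1}\lambda(\theta-\hat\theta)[G;I].$$
Thus $\|G_j-\hat G_j\|\le2r\Gamma^r\eta\sqrt d=\varepsilon$ for $j<r$. The peak before the restart is at most $2^{3b}+\Gamma^T$. Lemma 1 now bounds the whole trajectory by $2^{O(b)}$. ∎

## Appendix C. Supporting lemmas

**Lemma 5 (Volume bound).** For $\alpha\in(0,1]$, every subset of the unit ball of a $p$-dimensional normed space contains an $\alpha$-net of size at most $(3/\alpha)^p$.

This follows by taking a maximal $\alpha$-separated subset and comparing volumes.

**Lemma 6 (Gaussian matrices).** Let $J$ have $k$ columns and independent $\mathcal N(0,1/k)$ entries. Let $X$ be a fixed matrix, and let $U$ be a fixed matrix with $\ell\le k$ orthonormal columns. For $t>0$, each of the following holds with probability at least $1-e^{-t^2/2}$:
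$$\|XJ\|\le\|X\|+\frac{\|X\|_F+t\|X\|}{\sqrt k},\qquad\qquad\sigma_\ell(U^\top J)\ge1-\frac{\sqrt\ell+t}{\sqrt k}.$$

The first bound combines Propositions 10.1 and 10.3 of Halko et al. (2011). The second is Theorem II.13 of Davidson and Szarek (2001).
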